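# On Making Every Topology Change of a Strongly Connected Network of LTI Agents Discernible Modulo Synchronization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article asks whether the agents of a synchronizing network can be controlled so that *every* topology change is discernible modulo synchronization. We consider identical continuous-time linear time-invariant (LTI) agents, a strongly connected directed graph, and exact measurements. No LTI local protocol achieves this goal once some agent has more than $2r$ in-neighbors, where $r$ is the rank of the coupling matrix. We show that an explicit nonlinear protocol does. It adds to the usual diffusive law, which is assumed to synchronize the network, a small correction generated by $r$ filter states per agent. The correction uses no probing signal and vanishes at synchronization. We further assume that the agent is observable through the coupling matrix and that the coupling affects the measured output. Both conditions are necessary for every local protocol. Then one scalar output, recorded on any time interval along any non-synchronized trajectory, determines the whole weighted graph. No genericity of the weights or of the initial state is needed. For single integrators, the same protocol works on all strongly connected graphs. The proofs rest on an algebraic independence theorem for a class of Lur'e systems with arbitrary state matrix.

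## 1. Introduction

Distributed estimation and control algorithms rely on their communication graph. A fault or an attack may remove links, create new ones, or alter their weights, and an operator who sees only a few signals must be able to notice. This has motivated the study of *discernibility*, the property that the nominal and the modified network cannot produce the same measurements.

In [4], indiscernible states are characterized for undirected networks of LTI agents, under full and partial measurements. Directed networks are treated in [7], and output measurements in [5, 8]. The resulting conditions involve the eigenstructure of the two networks and must be checked for each candidate change. Graph-theoretic conditions are obtained in [16], for generic weights and under the weaker requirement that *some* initial state reveal the change.

Fattore and Valcher [6] point out that synchronized states are indiscernible for every change. They call a change *discernible modulo synchronization* if there are no other indiscernible states. For discrete-time agents with state matrix $A$ and coupling matrix $B$, they prove that observability of $(A,B)$ is necessary, derive spectral tests, and exhibit edge disconnections that fail them. They leave open the case in which only some agents, or some state components, are measured.

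A related literature concerns topology identification. It is shown in [2] that reconstruction generically requires persistently exciting trajectories. Informative data are usually obtained by injecting signals [14] or by grounding nodes [11], which disturbs the synchronized motion. Nonlinearity can also help. Independence properties of sigmoids identify a neural network from its entire input-output map [1], and one cell observes a network with known graph and generic vector field, up to constant cells [9].

To our knowledge, none of these results gives a network in which synchronization is the only obstruction to discerning all changes. In this article we construct one, for continuous-time agents, a strongly connected nominal graph and exact measurements.

We first show that LTI protocols of any order fail when some in-degree exceeds $2\operatorname{rank}B$. We then add an explicit nonlinear filter to the diffusive protocol. Suppose that the diffusive protocol synchronizes the network, that $(A,B)$ is observable, and that the coupling affects the output. For every sufficiently small nonzero filter gain, the network still synchronizes and every topology change is discernible modulo synchronization. This holds even if the output is scalar and the state of the modified network is unknown. Thus the necessary condition of [6] becomes sufficient, for all changes at once and under partial measurements. The main tool, derived from Ax's theorem [3], shows that the nonlinear terms behave as independent external inputs along *every* trajectory on which they vary.

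Section 2 presents the model and the obstructions. Section 3 contains the protocol and the main theorem. Section 4 treats sampled measurements and the consensus model, and Section 5 concludes. The algebraic arguments are in the Appendix.

**Notation.** We write $\mathbf e_i$ for the $i$-th canonical vector, $\mathbf 1$ for the all-one vector, $\otimes$ for the Kronecker product and $\sigma(\cdot)$ for the spectrum. A directed graph on $N\ge2$ nodes has weights $w_{ij}\ge0$, with $w_{ii}=0$. Node $j$ is an *in-neighbor* of $i$ if $w_{ij}>0$. The Laplacian has entries $[\mathcal L]_{ij}=-w_{ij}$ for $i\ne j$, and zero row sums. If the graph is strongly connected, then $\ker\mathcal L=\operatorname{span}(\mathbf 1)$ and $e^{-\mathcal Lt}$ has positive entries for $t>0$. Hence

$$\text{for } i\ne j,\text{ the sequence } [\mathcal L^{l+1}]_{ij},\ l\ge0,\text{ is not identically zero.}\tag{1}$$

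## 2. The effect of topology changes under local protocols

Let $A,B\in\mathbb R^{n\times n}$, with $r=\operatorname{rank}B\ge1$. Write $B=EK$, where $E\in\mathbb R^{n\times r}$ and $K\in\mathbb R^{r\times n}$. Consider the multi-agent system (MAS)

$$\dot x_i=Ax_i+Eu_i,\qquad d_i=\sum_{j=1}^Nw_{ij}K(x_j-x_i),\qquad y=(M\otimes C)x.\tag{2}$$

Agent $i$ has access only to its disagreement signal $d_i$. The matrix $M$ selects or combines agents, and $C$ does the same for state components. Both may be single rows. The diffusive protocol $u_i=d_i$ gives $\dot x=(I_N\otimes A-\mathcal L\otimes B)x$, the continuous-time version of the model in [6].

**Definition 1 (Local protocol).** A *local protocol* is a family of finite-dimensional controllers

$$\dot\xi_i=F_i(\xi_i,d_i),\qquad u_i=U_i(\xi_i,d_i),$$

where $F_i$ and $U_i$ are globally Lipschitz and vanish at the origin. A state $(x,\xi)$ is *synchronized* if $x_1=\dots=x_N$ and $\xi=0$. The network *synchronizes* if $x_i-x_j\to0$ and $\xi\to0$ along every solution.

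From a synchronized state, every agent follows $\dot x_i=Ax_i$, whatever the graph. A topology change $\mathcal L\to\bar{\mathcal L}$ replaces $\mathcal L$ by any other Laplacian of the same size and keeps the protocol. Bars denote signals of the modified network.

**Definition 2 ($M$-discernibility modulo synchronization).** A state of the nominal network is *$M$-indiscernible* if some state of the modified network generates the same output on a time interval of positive length. The change is *$M$-discernible modulo synchronization* if every $M$-indiscernible state is synchronized.

The two initial states may differ. This property therefore implies discernibility modulo synchronization from a common initial state, using either the output or the full state.

**Assumption 1.** The nominal graph is strongly connected.

**Assumption 2.** The pair $(A,B)$ is observable, $M\ne0$, and $CA^kB\ne0$ for some $k\ge0$.

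Nothing is assumed about the modified graph. The first part of the next proof is the argument of [6].

**Lemma 3.** *If some topology change is $M$-discernible modulo synchronization under some local protocol, then Assumption 2 holds.*

*Proof.* If $(A,B)$ is not observable, choose $z_0\ne0$ with $Ke^{At}z_0\equiv0$. Then $x=\mathbf e_1\otimes e^{At}z_0$, $\xi=0$ is a non-synchronized solution for every graph. If $M=0$, or if $CA^kB=0$ for all $k$, then $y=(M\otimes Ce^{At})x(0)$ for every graph. ∎

Assumption 2 does not suffice for linear protocols, even when they differ from agent to agent and the whole state is measured.

**Proposition 4.** *Suppose that all $F_i$ and $U_i$ are linear, and that some agent has more than $2r$ in-neighbors. Then there exist $\bar{\mathcal L}\ne\mathcal L$, with the same edges, and a non-synchronized state from which the two networks have the same state trajectory.*

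*Proof.* The synchronized states form a proper invariant subspace $\mathcal S$ of the nominal network. Hence there is a real invariant subspace $\mathcal S'\supset\mathcal S$ with $\dim(\mathcal S'/\mathcal S)\in\{1,2\}$.

Let agent $i$ have more than $2r$ in-neighbors $j$. The linear maps $K(x_j-x_i)$ vanish on $\mathcal S$, so their restrictions to $\mathcal S'$ lie in a space of dimension at most $2r$. Thus $\sum_j\gamma_jK(x_j-x_i)=0$ on $\mathcal S'$ for some $\gamma\ne0$ supported on the in-neighbors. Replace $w_{ij}$ by $w_{ij}+\tau\gamma_j$, with $\tau\ne0$ small. The vector field on $\mathcal S'$ is unchanged. ∎

**Remark 5.** Assumption 1 cannot be weakened to the existence of a spanning tree. Suppose that the root component has at least two nodes and is not the whole graph. Synchronize its agents and initialize the others differently. Under every local protocol, a change of weights inside the root component then has no effect.

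## 3. Detecting all topology variations in MASs

### 3.1 The protocol

Let Assumption 2 hold and set $G(p)=K(pI-A)^{-1}E$. Since $(A,K)$ is observable and $E\ne0$, we have $G\not\equiv0$. Choose $\mu>0$ with $-\mu\notin\sigma(A)$ and $G(-\mu)\ne0$. Let $\rho$ be the least integer with $CA^\rho E\ne0$. Choose $f,g\in\mathbb R^r$ such that

$$CA^\rho Ef\ne0,\qquad g^\top G(-\mu)f\ne0,\qquad g_k\ne0\ \text{ for all }k.\tag{3}$$

Almost every pair $(f,g)$ qualifies. Finally, choose pairwise distinct *labels* $\theta_{ik}\in(0,\mu/4]$, for instance $\theta_{ik}=\mu/(4(r(i-1)+k))$. The protocol has states $\xi_i\in\mathbb R^r$ and a gain $\varepsilon\ne0$:

$$u_i=d_i-\varepsilon fg^\top\xi_i,\qquad \dot\xi_{ik}=-\mu\xi_{ik}+d_{ik}+\theta_{ik}\big(e^{-\xi_{ik}^4}-1\big).\tag{4}$$

The choices of $\mu$, $f$, $g$ and the labels do not depend on the graph or on $N$. The function $e^{-s^4}$ has Lipschitz constant smaller than $2$. Consequently, all solutions are real analytic on $\mathbb R$, and

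$$\big|\theta_{ik}(e^{-s^4}-1)\big|\le\tfrac\mu2|s|.\tag{5}$$

### 3.2 The nonlinear terms act as independent inputs

Consider a real Lur'e system

$$\dot z=\mathcal Az+a+\sum_{j=1}^m\theta_jb_je^{-s_j^4},\qquad s_j=c_j^\top z,\qquad c_i^\top b_j=\delta_{ij},\qquad\theta_j>0,\tag{6}$$

with $\mathcal A$ and $a$ arbitrary. Fix a solution. Call $j$ *active* if $s_j$ is not constant. Two active indices belong to the same *class* if $s_i^4\equiv s_j^4$.

**Theorem 6.** *For every solution of (6), the following facts hold.*

*i) The functions $e^{-s_j^4}$, one for each class, are algebraically independent over the field $\mathbb C(z)$ generated by the entries of $z$.*

*ii) If $i$ and $j$ are in the same class, then $s_i\equiv s_j$ and $\theta_i=\theta_j$.*

*iii) If $\ell^\top z(t)$ is constant, then $\ell^\top(pI-\mathcal A)^{-1}\sum_{j\in S}b_j\equiv0$ for every class $S$.*

*Proof.* Absorb the inactive terms into $a$. In each class $S$ choose an index $i$, and set

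$$\phi_S=\theta_ie^{-s_i^4},\qquad b_S=\sum_{j\in S}(\theta_j/\theta_i)b_j.$$

Then $\dot z=\mathcal Az+a+\sum_Sb_S\phi_S$. After appending the constant entry $1$ to $z$, Proposition A.4 applies with $D=d/dt$ and gives i).

If $\ell^\top z$ is constant, then $\ell^\top(\mathcal Az+a)+\sum_S(\ell^\top b_S)\phi_S=0$. By i), every $\ell^\top b_S$ vanishes, so $\ell^\top\mathcal Az$ is constant too. By iteration, $\ell^\top\mathcal A^kb_S=0$ for all $k\ge0$.

For $j\in S$, real analyticity gives $s_j\equiv\pm s_i$. Taking $\ell=c_j\mp c_i$, we obtain $\theta_j/\theta_i=\pm1$, so the sign is positive. This proves ii). It also gives $b_S=\sum_{j\in S}b_j$, and hence iii). ∎

To apply iii) we need two transfer functions. Delete the terms $\theta_{ik}(e^{-\xi_{ik}^4}-1)$ from (4), and add a scalar input $\omega$ to the equation of $\xi_{jk}$.

As $p\to\infty$, the transfer function from $\omega$ to $u$ is $-\varepsilon g_k(\mathbf e_j\otimes f)p^{-1}+O(p^{-2})$. The transfer function from $\omega$ to $y$ is therefore

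$$-\varepsilon g_k\,(M\mathbf e_j\otimes CA^\rho Ef)\,p^{-\rho-2}+O(p^{-\rho-3}).\tag{7}$$

It is nonzero whenever $M\mathbf e_j\ne0$, for every graph.

Next, set

$$\alpha=-\frac{\varepsilon}{p+\mu}\,Gf,\qquad\beta=G+\alpha g^\top.$$

In the Laplace domain, $Kx_i=\beta d_i+\delta_{ij}g_k\alpha\omega$. Since $d=-(\mathcal L\otimes K)x$, the transfer function from $\omega$ to $d_i$ is

$$-g_k\sum_{l\ge0}[\mathcal L^{l+1}]_{ij}(-\beta)^l\alpha.\tag{8}$$

The series converges for large $|p|$, because $\beta$ is strictly proper.

**Lemma 7.** *Let $(a_l)$ be a scalar sequence satisfying a linear recurrence with constant coefficients. If $\sum_la_l(-\beta)^l\alpha=0$ for large $|p|$, then $a_l=0$ for all $l$.*

*Proof.* There are polynomials $P$ and $Q\ne0$ with $Q(\lambda)\sum_la_l\lambda^l=P(\lambda)$. Thus $P(-\beta)\alpha=0$, which is an identity of rational functions. By (3), $g^\top\beta^l\alpha$ has a pole of order exactly $l+1$ at $p=-\mu$, coming from the term $(g^\top\alpha)^{l+1}$. These functions are therefore linearly independent, and $P=0$. ∎

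### 3.3 The main result

**Theorem 8.** *Let Assumptions 1 and 2 hold, and apply protocol (4) with $\varepsilon\ne0$.*

*i) Let $\bar{\mathcal L}$ be any Laplacian of the same size. Suppose that solutions of the two networks have the same output on an interval of positive length, and that $\xi$ is not constant. Then $\bar{\mathcal L}=\mathcal L$, and $\xi-\bar\xi$ is constant.*

*ii) If the nominal network synchronizes, then every topology change is $M$-discernible modulo synchronization. Moreover, the output of a non-synchronized solution determines its state up to the addition of a synchronized state.*

*iii) If $A-\lambda B$ is Hurwitz for every nonzero $\lambda\in\sigma(\mathcal L)$, there is $\varepsilon_0>0$, which may depend on $\mathcal L$, such that the nominal network synchronizes globally and exponentially whenever $|\varepsilon|<\varepsilon_0$.*

*Proof.* i) By analyticity, $y\equiv\bar y$. The two networks together form a system (6), whose signals $s_j$ are the filter states of both.

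Labels are distinct within each network. By Theorem 6 ii), each class is either a single filter state or a pair $\{\xi_{jk},\bar\xi_{jk}\}$ with $\xi_{jk}\equiv\bar\xi_{jk}$. Call agent $i$ *matched* if all its active filter states, in both networks, belong to pairs. In that case, for each $k$, the signals $\xi_{ik}$ and $\bar\xi_{ik}$ are either equal or both constant. By (4), $d_i-\bar d_i$ is then constant.

*Step 1: every agent of the nominal network has an active filter state.* By hypothesis, some $\xi_{jk}$ is active. If $\xi_i$ were constant for some $i\ne j$, then $d_i$ would be constant. Theorem 6 iii) would force (8) to vanish, contradicting (1) and Lemma 7.

*Step 2: some agent is matched.* Choose $j$ with $M\mathbf e_j\ne0$. Suppose that a filter state of agent $j$, in either network, forms a class by itself. By (7), the transfer function from this class to $y-\bar y$ is nonzero. This contradicts Theorem 6 iii).

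*Step 3: if agent $i$ is matched, then all agents are matched, and the $i$-th rows of $\mathcal L$ and $\bar{\mathcal L}$ coincide.* Fix $j$ and, by Step 1, an active $\xi_{jk}$. This state belongs to a pair. For $j=i$ this is the hypothesis. For $j\ne i$, the transfer function from its class to the constant signal $d_i-\bar d_i$ would otherwise be (8), which is nonzero.

Applying Theorem 6 iii) to the pair gives

$$\sum_{l\ge0}[\mathcal L^{l+1}-\bar{\mathcal L}^{l+1}]_{ij}(-\beta)^l\alpha=0.$$

By Lemma 7, $[\mathcal L^{l+1}]_{ij}=[\bar{\mathcal L}^{l+1}]_{ij}$ for all $l\ge0$. In particular, the rows coincide. For $j\ne i$, the sequence $[\bar{\mathcal L}^{l+1}]_{ij}$ is now known to be nonzero. The same argument then shows that every active filter state of agent $j$ in the modified network belongs to a pair. Thus $j$ is matched.

By Steps 2 and 3 all agents are matched, so $\xi-\bar\xi$ is constant. Applying Step 3 to every $i$ gives $\bar{\mathcal L}=\mathcal L$.

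ii) If $\xi$ is constant, then $\xi\equiv0$, because it tends to zero. By (4), $d\equiv0$ and $u\equiv0$. Hence $\dot x_i=Ax_i$ and all signals $Kx_i$ coincide. By observability, the state is synchronized. Every non-synchronized solution therefore has nonconstant $\xi$, and i) gives the first claim.

If a second solution has the same output, then $\bar{\mathcal L}=\mathcal L$, and $\xi-\bar\xi$ is constant and tends to zero. Thus $\xi=\bar\xi$, $d=\bar d$ and $u=\bar u$. The previous argument, applied to $x-\bar x$, gives the second claim.

iii) Let $\tilde x=(x_i-x_1)_{i\ge2}$. Then $\dot{\tilde x}=\Phi\tilde x+\varepsilon\Xi\xi$ and $d=\Upsilon\tilde x$, where the three matrices do not depend on $\varepsilon$ and $\Phi$ is Hurwitz. By (5),

$$\tfrac{d}{dt}|\xi|^2\le-\mu|\xi|^2+2|\xi||d|\le-\tfrac\mu2|\xi|^2+\tfrac2\mu\|\Upsilon\|^2|\tilde x|^2.$$

Let $P\Phi+\Phi^\top P=-I$ and $\gamma=1+2\|\Upsilon\|^2/\mu$. The function $V=\gamma\tilde x^\top P\tilde x+|\xi|^2$ satisfies

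$$\dot V\le-|\tilde x|^2-\tfrac\mu2|\xi|^2+2\gamma|\varepsilon|\,\|P\Xi\|\,|\tilde x||\xi|.$$

The right-hand side is negative definite for small $|\varepsilon|$. ∎

Combining Theorem 8 with Lemma 3 gives a complete characterization.

**Corollary 9.** *Let Assumption 1 hold, and let $A-\lambda B$ be Hurwitz for every nonzero $\lambda\in\sigma(\mathcal L)$. The following are equivalent.*

*i) Under some local protocol, some topology change is $M$-discernible modulo synchronization.*

*ii) Under some local protocol, the network synchronizes and every topology change is $M$-discernible modulo synchronization.*

*iii) Assumption 2 holds.*

## 4. Sampled measurements and the consensus model

### 4.1 The case of sampled measurements

We use the following result of Sontag [13, Theorem 2]. Let $\chi:\mathbb R^q\times(0,T)\to\mathbb R$ be analytic. For almost every $(t_1,\dots,t_{2q+1})$, any two of the functions $\chi(\vartheta,\cdot)$ that agree at these times agree on $(0,T)$.

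**Corollary 10.** *Under the hypotheses of Theorem 8 ii), let $y$ be scalar, let $T>0$, and set $q=N(N-1)+N(n+r)$. For almost every choice of $2q+1$ times in $(0,T)$, the samples of $y$ along every non-synchronized solution determine $\mathcal L$ among all Laplacians of the same size.*

*Proof.* The output is analytic in $t$ and in the $q$ parameters formed by the weights, regarded as real numbers, and the initial state. Apply Sontag's result and then Theorem 8. ∎

### 4.2 The case of single integrators

For the consensus model, the gain also becomes independent of the graph.

**Corollary 11.** *Fix $0<\varepsilon<1/2$, set $\theta_i=1/(4i)$, and consider*

$$\dot x_i=d_i-\varepsilon\xi_i,\qquad\dot\xi_i=-\xi_i+d_i+\theta_i\big(e^{-\xi_i^4}-1\big),\qquad d_i=\sum_jw_{ij}(x_j-x_i).\tag{9}$$

*On every strongly connected graph, this network reaches consensus. Along every non-synchronized solution, the signal $x_i$ of any one agent, on any interval of positive length, determines $\mathcal L$. Almost every choice of $2N^2+2N+1$ sampling times suffices.*

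*Proof.* This is (4) with $A=0$ and $E=K=C=f=g=\mu=1$. Set $\zeta_i=x_i-\xi_i$. Along any solution,

$$\dot x_i=d_i+\varepsilon(\zeta_i-x_i),\qquad\dot\zeta_i=a_i(t)(x_i-\zeta_i),$$

where, by (5), $a_i$ is continuous with values in $[\frac12-\varepsilon,\frac32]$. This is a consensus system on a fixed strongly connected graph with $2N$ nodes, whose weights stay between two positive constants. Such a system reaches consensus [10, Theorem 1]. Theorem 8 ii) and Corollary 10 now apply. ∎

Each $\zeta_i$ acts as a private virtual neighbor, a device used for privacy in [15]. The consensus value may differ from that of the linear protocol. The number of samples has the optimal order, since a continuous injection from an open set of $N(N-1)$ weights needs at least $N(N-1)$ coordinates.

**Example 1.** Consider the path $1-2-4-3$ with unit weights, and disconnect the edge between nodes $2$ and $4$. Under the linear protocol, $x(0)=(0.5,\,1.5,\,0.5,\,1.5)^\top$ gives identical state trajectories in the two networks [6, Example 2]. Start both networks (9) from this $x(0)$, with $\xi(0)=0$. Then $\xi_2$ and $\xi_4$ both equal $-t+O(t^2)$, and successive integrations give

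$$x_2-x_4=\frac{\varepsilon(\theta_2-\theta_4)}{30}t^6+O(t^7),\qquad x_1-\bar x_1=-\frac{\varepsilon(\theta_2-\theta_4)}{1680}t^8+O(t^9).$$

Agent $1$ alone therefore discerns the disconnection. By Corollary 11, no other graph reproduces its nominal signal from any initial state.

## 5. Conclusions

For strongly connected networks of identical continuous-time LTI agents that synchronize under diffusive coupling, we determined exactly when a local protocol can make every topology change $M$-discernible modulo synchronization. Observability of $(A,B)$, together with an output affected by the coupling, is necessary and sufficient. The protocol is explicit, and it cannot be replaced by an LTI one when some in-degree exceeds $2\operatorname{rank}B$.

These are uniqueness results for exact data. Example 1 shows that the discrepancy may be small, and we give neither noise bounds nor an efficient reconstruction algorithm. These questions, and an explicit discrete-time counterpart, remain open.

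## Appendix

This appendix proves the independence result used in Theorem 6. All fields have characteristic zero. The use of derivations and valuations follows the tradition of [3, 12].

**Lemma A.1** (Ax [3, Theorem 3]). *Let $\Delta$ be a set of derivations of a field $F$, with common kernel $\mathcal C$. Let $X_1,\dots,X_q\in F$ be $\mathbb Q$-linearly independent modulo $\mathcal C$. Let $u_1,\dots,u_q\in F\setminus\{0\}$ satisfy $\partial u_l=u_l\,\partial X_l$ for all $\partial\in\Delta$. Then*

$$\operatorname{trdeg}_{\mathcal C}\mathcal C(X,u)\ge q+\operatorname{rank}[\partial X_l]_{\partial\in\Delta,\;l\le q}.$$

By extracting a basis modulo constants, we obtain the following consequence for one derivation $\delta$, with kernel $\mathcal C$.

**(Ax)** *If finitely many $u_j\ne0$ satisfy $\delta u_j=u_j\,\delta X_j$, and some $\delta X_j\ne0$, then some $u_j$ is transcendental over $\mathcal C(X)$.*

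For a discrete valuation $v$ with value group $\mathbb Z$, we write $\mathcal O$, $\mathfrak m$ and $\kappa$ for its ring, maximal ideal and residue field.

**Lemma A.2.** *Let $F/k$ be finitely generated of transcendence degree one, and let $v$ be a discrete valuation of $F$ that is trivial on $k$. Let $\delta$ be a derivation of $F$ such that $\delta k\subset\mathcal O$, and such that $\delta h/h\in\mathcal O$ for some $h\ne0$ with $v(h)\ne0$. Then $v(\delta w)\ge v(w)$ for all $w\in F$. In particular, $\delta$ induces a derivation of $\kappa$, which is a finite extension of $k$.*

*Proof.* The completion of $F$ is $\kappa((\pi))$, where $\kappa$ is finite over $k$. We may choose $\pi$ so that $h=c\pi^{v(h)}$ with $c\in\kappa$. The restriction of $\delta$ to $k$ extends uniquely to a derivation $\hat\delta:\kappa\to\kappa[[\pi]]$. Set

$$\frac{\hat\delta\pi}{\pi}=\frac1{v(h)}\Big(\frac{\delta h}{h}-\frac{\hat\delta c}{c}\Big),$$

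and extend $\hat\delta$ termwise. The resulting derivation does not decrease valuations. It agrees with $\delta$ on $k(h)$, hence on the algebraic extension $F$. ∎

A *Lur'e field of order $m$* is a field $F=\mathbb C(z,\phi_1,\dots,\phi_m)$, with $z\in F^\nu$ and $\phi_j\ne0$, together with a $\mathbb C$-linear derivation $D$ such that

$$Dz=\mathcal Az+\sum_jb_j\phi_j,\qquad D\phi_j=\phi_j\,DH_j,\qquad H_j=-s_j^4,\qquad s_j=c_j^\top z.$$

Here $\mathcal A$, $b_j$ and $c_j$ are complex, with $c_i^\top b_j=\delta_{ij}$. We also require that $Ds_j\ne0$ for all $j$, and that the $H_j$ be pairwise distinct. Setting $\mathcal A'=(I-\sum_jb_jc_j^\top)\mathcal A$, we have

$$Ds_j=c_j^\top\mathcal Az+\phi_j,\qquad Dz=\mathcal A'z+\sum_jb_j\,Ds_j.\tag{10}$$

We call $\phi_i$ *free* if it is transcendental over $\mathbb C(z,\phi_j:j\ne i)$.

**Lemma A.3.** *Let $k$ be a subfield of a Lur'e field $F$, generated over $\mathbb C$ by all the $s_j$, some $\mathbb C$-linear forms in $z$, and some of the $\phi_j$. Suppose that $\operatorname{trdeg}_kF=1$. Let $v$ be a discrete valuation that is trivial on $k$, nonnegative on the entries of $z$, and negative on some $\phi_j$. Then some $\phi_i$ is free.*

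*Proof.* Renumber so that $v(\phi_1)=-a<0$ is minimal. Set $S=\{j:v(\phi_j)=-a\}$ and $\delta=\phi_1^{-1}D$. Then $\delta z\in\mathcal O^\nu$ and $\delta\phi_j/\phi_j=\delta H_j\in\mathcal O$. Lemma A.2 applies with $h=\phi_1$. We denote the induced derivation of $\kappa$ by $\delta$ too, write $\mathcal C$ for its kernel, and regard $k$ as a subfield of $\kappa$.

For $j\in S$, let $u_j\ne0$ be the residue of $\phi_j/\phi_1$. In $\kappa$,

$$\delta s_j=u_j,\quad\delta u_j=u_j\,\delta(H_j-H_1)\quad(j\in S),\qquad\delta s_j=0\quad(j\notin S).\tag{11}$$

In particular, $\delta s_1=1$ and $\delta H_1=-4s_1^3$, and $s_1$ is transcendental over $\mathcal C$. The residue of $z-\sum_{j\in S}b_js_j$ is constant, and so is every $\phi_j$ that belongs to $k$. Hence $\kappa$ is algebraic over $\mathcal C(H_j:j\in S)$. We record two facts.

**(a)** *No $w\in\kappa\setminus\{0\}$ satisfies $\delta w=\tau w\,\delta H_1$ with $\tau$ a nonzero integer.* Otherwise the elements $wu_j^\tau$, $j\in S$, contradict (Ax) with $X_j=\tau H_j$.

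**(b)** *No $w\in\kappa$ algebraic over $\mathcal C(s_1)$ satisfies $\delta w+4s_1^3w=\gamma_0+\gamma_1s_1\ne0$ with $\gamma_0,\gamma_1\in\mathcal C$.* This is Liouville's classical argument. The normalized trace of $w$ would be a rational function $R$ with $R'+4s^3R=\gamma_0+\gamma_1s$. Such an $R$ has no poles, so it is a nonzero polynomial. The left-hand side then has degree at least three, which is impossible.

*Step 1: $S=\{1\}$.* Among the differences $H_j-H_1$, $j\in S$, choose a $\mathbb Q$-basis $X_l=H_{j_l}-H_1$, $1\le l\le q$, of their span modulo $\mathcal C$. Then $\operatorname{trdeg}_{\mathcal C}\kappa\le q+1$.

Suppose that $q\ge1$. On the $\kappa$-vector space of derivations of $\kappa$ over $\mathcal C$, define the linear forms

$$\omega_l(\partial)=\partial u_{j_l}/u_{j_l}-\partial X_l.$$

Their common kernel $\Delta$ contains $\delta$. By Lemma A.1, $\operatorname{trdeg}_{\mathcal C}\kappa=q+1$, the field $\kappa$ is algebraic over $\mathcal C(X_l,u_{j_l}:l\le q)$, and $[\partial X_l]_{\partial\in\Delta}$ has rank one. An element of $\Delta$ that kills every $X_l$ also kills every $u_{j_l}$, so it is zero. Thus $\Delta=\kappa\delta$.

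It follows that

$$\partial\mapsto\big(\partial s_1,\omega_1(\partial),\dots,\omega_q(\partial)\big)$$

is an isomorphism onto $\kappa^{q+1}$. Define $\partial_l$ by $\partial_ls_1=0$ and $\omega_i(\partial_l)=\delta_{il}$. These derivations span the derivations of $\kappa$ over $\mathcal C(s_1)$. They commute with $\delta$, because $[\partial_l,\delta]s_1=0$ and

$$\omega_i([\partial_l,\delta])=\partial_l\,\omega_i(\delta)-\delta\,\omega_i(\partial_l)=0.$$

Let $j=j_1$ and $w=\partial_1s_j/u_j$. By (11),

$$\delta(\partial_1s_j)=\partial_1u_j=u_j(1-4s_j^3\,\partial_1s_j),\qquad\delta u_j/u_j=-4s_j^3u_j+4s_1^3.$$

Hence $\delta w+4s_1^3w=1$. Applying $\partial_l$ gives $\delta(\partial_lw)=(\partial_lw)\,\delta H_1$, so $\partial_lw=0$ by (a). Therefore $w$ is algebraic over $\mathcal C(s_1)$, contradicting (b).

Thus $q=0$. For $j\in S$ we get $H_j-H_1\in\mathcal C$. By (11), $u_j\in\mathcal C$ and $s_j=u_js_1+\gamma$ with $\gamma\in\mathcal C$. Since $(u_js_1+\gamma)^4-s_1^4$ is constant, $u_j^4=1$ and $\gamma=0$. So $H_j=H_1$ in $\kappa$, hence in $k$, and $j=1$. In particular, $\kappa$ is algebraic over $\mathcal C(s_1)$.

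*Step 2: if $\Pi\in F\setminus\{0\}$ and $v(\Pi)\ne0$, then $v(\delta\Pi)=v(\Pi)$.* Otherwise $\delta\Pi/\Pi\in\mathfrak m$ by Lemma A.2, and the residue of $\Pi^a\phi_1^{v(\Pi)}$ contradicts (a). For $j\ne1$ we have $\delta\phi_j/\phi_j\in\mathfrak m$, so $v(\phi_j)=0$.

*Step 3: $\phi_1$ is free.* Consider the ring

$$\mathcal R=\mathbb C[z-b_1s_1,\phi_2,\dots,\phi_m]\subset\mathcal O.$$

It contains $s_2,\dots,s_m$. The term $\phi_1$ cancels in $D(z-b_1s_1)$, and therefore $D\mathcal R\subset\mathcal R+s_1\mathcal R$. In particular $\delta\mathcal R\subset\mathfrak m$, so the residues of elements of $\mathcal R$ lie in $\mathcal C$.

Suppose that some nonzero $\Pi\in\mathcal R$ has positive valuation, and choose one with the least positive valuation. Write $D\Pi=\Pi_0+s_1\Pi_1$ with $\Pi_0,\Pi_1\in\mathcal R$. By Step 2, $v(D\Pi)=v(\Pi)-a<v(\Pi)$. By minimality, at least one of $\Pi_0,\Pi_1$ has valuation zero. So $D\Pi$ has a nonzero residue $\gamma_0+\gamma_1s_1$, and $v(\Pi)=a$. Since

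$$\delta(\Pi\phi_1)=D\Pi+\Pi\phi_1\,\delta H_1,$$

the residue of $\Pi\phi_1$ contradicts (b).

Hence $v$ vanishes on $\mathcal R\setminus\{0\}$. As $s_1$ is transcendental over $\mathcal C$, it also vanishes on $\mathcal R[s_1]\setminus\{0\}$. Thus $v$ is trivial on $\mathbb C(z,\phi_2,\dots,\phi_m)$. Since $v(\phi_1)\ne0$, the element $\phi_1$ is free. ∎

**Proposition A.4.** *In every Lur'e field, $\phi_1,\dots,\phi_m$ are algebraically independent over $\mathbb C(z)$.*

*Proof.* We use induction on $m$, for all $\nu$ simultaneously. The case $m=0$ is trivial.

Suppose first that some $\phi_i$, say $\phi_1$, is free, and set $F_0=\mathbb C(z,\phi_2,\dots,\phi_m)$. Then $DF_0\subset F_0\oplus\phi_1F_0$, and the first component $D_0$ of $D$ is a derivation of $F_0$. It satisfies $D_0z=\mathcal Az+\sum_{j\ge2}b_j\phi_j$, and it agrees with $D$ on $s_j$ and $\phi_j$ for $j\ge2$. So $(F_0,D_0)$ is a Lur'e field of order $m-1$, and the claim follows by induction.

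Suppose now that no $\phi_i$ is free. We derive a contradiction.

*Step 1: $F$ is algebraic over $\mathbb C(z)$.* Otherwise, choose a transcendence basis among the $\phi_j$, and let $k$ be generated by $\mathbb C(z)$ and all but one of its elements. A valuation over $k$ at which the remaining element has a pole contradicts Lemma A.3.

*Step 2: every $Ds_j$ is algebraic over $k_0=\mathbb C(s_1,\dots,s_m)$.* Suppose that some $Ds_j$ is not. Apply Noether normalization to the projective closure of the variety with coordinate ring $k_0[z]$. It gives linear forms $\eta_1,\dots,\eta_q$ in $z$, algebraically independent over $k_0$, such that every entry $\zeta$ of $z$ satisfies an equation

$$\zeta^h+\sum_{l=1}^hP_l(\eta)\zeta^{h-l}=0,\qquad P_l\in k_0[\eta],\quad\deg P_l\le l.\tag{12}$$

Generic forms work, so their coefficients may be chosen in the infinite subfield $\mathbb C$.

By Step 1, $F$ is finite over $k_0(\eta)$. The minimal polynomial of $Ds_j$ over $k_0(\eta)$ has a coefficient outside $k_0$. This coefficient has negative value either for the valuation of an irreducible $\Pi\in k_0[\eta]$ or for the valuation $-\deg$. Some extension $v$ of that valuation to $F$ then satisfies $v(Ds_j)<0$.

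In the first case, we may assume that $\Pi$ involves $\eta_1$, so that $v$ is trivial on $k=k_0(\eta_2,\dots,\eta_q)$. By (12), $v$ is nonnegative on the entries of $z$. By (10), $v(\phi_j)<0$. This contradicts Lemma A.3.

In the second case, $v$ is trivial on $k=k_0(\eta_2/\eta_1,\dots,\eta_q/\eta_1)$, and $v(\eta_1)=-a<0$. By (12), $z/\eta_1\in\mathcal O^\nu$. Renumber so that $v(Ds_1)<0$ is minimal, and set $\delta=(Ds_1)^{-1}D$. Then $\delta s_j\in\mathcal O$ for all $j$, and (10) gives $\delta\eta_l/\eta_1\in\mathfrak m$ for all $l$.

Lemma A.2 applies with $h=\eta_1$. Let $\mathcal C$ be the kernel of $\delta$ in $\kappa$. It contains the ratios $\eta_l/\eta_1$, so $\kappa$ is algebraic over $\mathcal C(H_1,\dots,H_m)$. But the residues $w_j$ of $\phi_j^a\eta_1^{v(\phi_j)}$ satisfy $\delta w_j=w_j\,\delta(aH_j)$, and $\delta H_1\ne0$. This contradicts (Ax).

*Step 3: reduction to a linear system.* By Step 2, the algebraic closure $k_1$ of $k_0$ in $F$ is stable under $D$. By (10), $Dz-\mathcal A'z\in k_1^\nu$. Let $\chi$ be the characteristic polynomial of $\mathcal A'$. Then $\chi(D)z\in k_1^\nu$, and so $\chi(D)\phi_j\in k_1$ for all $j$.

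By (Ax), some $\phi_j$, say $\phi_1$, lies outside $k_1$. Since $D\phi_1/\phi_1\in k_1$, we also have $\chi(D)\phi_1\in k_1\phi_1$. Hence $\chi(D)\phi_1=0$.

Set $\hat z=(z,\phi_1,D\phi_1,\dots,D^{\nu-1}\phi_1)$. With this state vector, $F$ is a Lur'e field of order $m-1$. By induction, $\phi_2,\dots,\phi_m$ are algebraically independent over $\mathbb C(\hat z)$. By Step 1, this forces $m=1$. Thus $D\hat z=\hat{\mathcal A}\hat z$ for a constant matrix $\hat{\mathcal A}$.

*Step 4: the contradiction.* By the Nullstellensatz, there is a $\mathbb C$-algebra homomorphism $\iota:\mathbb C[\hat z]\to\mathbb C$ with $\iota(\phi_1Ds_1)\ne0$. The Taylor map

$$w\mapsto\sum_{l\ge0}\iota(D^lw)\,t^l/l!$$

is a ring homomorphism that carries $D$ to $d/dt$ and $\hat z$ to $e^{\hat{\mathcal A}t}\iota(\hat z)$. The images $s(t)$ and $\phi(t)$ of $s_1$ and $\phi_1$ are therefore entire functions of exponential type. Moreover, $s$ is not constant, and $\phi=c\,e^{-s^4}$ with $c\ne0$.

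By Hadamard's factorization theorem, $s^4$ is a polynomial of degree one. Its simple zero is incompatible with being the fourth power of an entire function. ∎
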